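\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\ldet}{\mathcal{L}^{\mathrm{Det}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand\myparagraph[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Bounding Average Precision by Slicing the Precision-Recall Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounding Average Precision by Slicing}
\institute{}
\maketitle

\begin{abstract}
Detectors are judged by average precision, but their pairwise ranking error is much easier to control.
Cho and Kr\"ahenb\"uhl bound the first quantity on both sides in terms of the second by solving two constrained variational problems.
In this paper, we prove their theorem directly, with the same constants and no added assumption.
The lower bound on the detection error is the integral of a logarithmic derivative.
The two upper bounds each take one Cauchy--Schwarz inequality, one along the recall axis and one along the precision axis.
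The proof needs no multiplier, no extremal curve, and no case distinction.
\end{abstract}

\section{Introduction}

Average precision (AP) is the standard measure of a detector when positives are rare.
It is also awkward to analyze, since precision is a ratio that depends on all samples at once.
The pairwise ranking error is just the probability that a negative outscores a positive.
The main theorem of Cho and Kr\"ahenb\"uhl~\cite[Theorem~2]{ecm} ties the two together.
It places the detection error $1-\mathrm{AP}$ above a logarithmic function of the ranking error, and below both a square root and a rational function of it.
This is the step that lets them bring margin theory to long-tail detection.
Their proof searches for the best and the worst precision-recall curve at a given ranking error, and takes several pages of calculation.

In this paper, we show that this search is unnecessary.
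We fix an arbitrary curve and estimate the area above it.
The delicate part of the theorem is the square-root bound.
It governs the regime in which the constraint that precision is at most one becomes active, and this constraint splits the variational problem into cases.
Our main step is to slice the area horizontally, by precision instead of recall.
The constraint then becomes a limit of integration, and the bound follows from Cauchy--Schwarz.
The other two bounds take one displayed line each.

\section{Related works}

\myparagraph{Precision-recall and ROC curves.}
Davis and Goadrich~\cite{davis} relate dominance between precision-recall curves to dominance between ROC curves.
Boyd et al.~\cite{boyd} compute the AP of the worst possible ranking at a given class ratio.
McDermott et al.~\cite{mcdermott} write the areas under both curves in terms of the false positive rate, averaged over the scores of positives.
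We start from the same kind of representation, in the form used in~\cite{ecm}.

\myparagraph{Bounding average precision by ranking errors.}
For a finite list with $n$ relevant items and $Q$ discordant pairs, Joachims~\cite{joachims} shows
$\mathrm{AP}\ge \frac1n\big(\sum_{i=1}^n\sqrt i\big)^2\big/\big(Q+\binom{n+1}{2}\big)$.
This is the discrete counterpart of the rational bound, and our proof of that bound is the textbook Cauchy--Schwarz solution of the same minimization.
Cho and Kr\"ahenb\"uhl~\cite{ecm} give all three bounds for distributions.
Theirs is the only earlier proof of the full statement that we know.
Mihelich et al.~\cite{mihelich} later report formulas for the extreme values of the area under the precision-recall curve at a fixed area under the ROC curve.
We know that work only through its abstract, and neither use it nor compare with its proofs.
Our contribution is the proof, in particular that of the square-root bound. The bounds themselves are not new.

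\myparagraph{Integral inequalities.}
Our tools are classical.
The running integral in our lower bound is the usual device for proving Steffensen's inequality~\cite{steffensen}.
Horizontal slicing is the layer-cake representation, and our estimate for a single slice is a special case of the bathtub principle~\cite[Chapter~1]{liebloss}.
We prove each instance in place, and rely only on calculus, Cauchy--Schwarz, and the exchange of non-negative integrals (Tonelli's theorem).

\section{Preliminary}

\myparagraph{Detection Metrics.}
We use the setting of~\cite{ecm}.
The theorem concerns one class $c$ at a time, so we mostly drop the class index.
Positives follow a distribution $D_c$, negatives follow $D_{\lnot c}$, and $\alpha=P(\lnot c)/P(c)\in(0,\infty)$ is the ratio of their priors.
A detector assigns a score $s(x)\in[0,1]$ to each sample.
Its recall at threshold $\theta$ is $r(\theta)=P_{x\sim D_c}(s(x)>\theta)$.
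For a recall level $\beta\in(0,1)$, let
\[
r^{-1}(\beta)=\min\{\theta\in[0,1]: r(\theta)\le\beta\}.
\]
The minimum exists since $r$ is non-increasing and right-continuous with $r(1)=0$.
For an invertible recall, as assumed in~\cite{ecm}, this is the ordinary inverse.
The false positive rate and the precision at level $\beta$ are
\begin{equation}
g(\beta)=P_{x'\sim D_{\lnot c}}\big(s(x')>r^{-1}(\beta)\big),
\qquad
p(\beta)=\frac{\beta}{\beta+\alpha g(\beta)}.
\label{eq:gp}
\end{equation}
Thus $0\le g\le 1$ and $0<p\le 1$. Both are measurable, since $g$ is monotone.

\begin{definition}[Probabilistic average precision]
The average precision is $ap=\int_0^1p(\beta)\dd\beta$, and the detection error is $\ldet=1-ap$.
\end{definition}

\begin{definition}[Pairwise ranking error]
For independent $x\sim D_c$ and $x'\sim D_{\lnot c}$, the ranking error is $R=P\big(s(x)<s(x')\big)$.
\end{definition}

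The ranking error is also an integral over recall.
We have $r^{-1}(\beta)>\theta$ exactly when $\beta<r(\theta)$.
For a uniformly random $\beta$, the threshold $r^{-1}(\beta)$ therefore has the same distribution as the score of a positive.
Averaging the definition of $g$ over $\beta$ gives
\begin{equation}
R=\int_0^1 g(\beta)\dd\beta .
\label{eq:R}
\end{equation}
The next section needs nothing about the detector beyond \eqref{eq:gp} and \eqref{eq:R}.

\section{Slicing the Precision-Recall Curve}

Consider the region $\{(\beta,t): p(\beta)<t<1\}$ above the precision-recall curve.
Its area is $\ldet$.
Its mass under the density $\beta/t^2$ is $\alpha R$, because the vertical slice at $\beta$ has mass $\beta(1/p(\beta)-1)=\alpha g(\beta)$.
The theorem thus compares two measures of one region.
Vertical slices give the logarithmic and rational bounds, and horizontal slices give the square root.
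Section~\ref{sec:proof} contains the complete proof, and Section~\ref{sec:compare} compares it with the original.

\subsection{Detection Error Bound}
\label{sec:proof}

\begin{theorem}[AP - Pairwise Ranking Bound~\cite{ecm}]
\label{thm:main}
Every detector satisfies
\[
\alpha\log\left(\frac{1+\alpha}{1+\alpha-R}\right)
\;\le\;\ldet\;\le\;
\min\left(\sqrt{\frac23\,\alpha R},\; 1-\frac89\,\frac{1}{1+2\alpha R}\right).
\]
\end{theorem}

\begin{proof}
\textbf{Logarithmic bound.}
Let $H(\beta)=1+\alpha-\int_\beta^1 g(b)\dd b$.
Since $g\le1$, we have $H(\beta)\ge\beta+\alpha\ge\beta+\alpha g(\beta)$.
The function $\log H$ is Lipschitz with derivative $g/H$ almost everywhere.
Hence, by \eqref{eq:R},
\begin{equation}
\ldet=\int_0^1\frac{\alpha g}{\beta+\alpha g}\dd\beta
\;\ge\;\alpha\int_0^1\frac{g}{H}\dd\beta
=\alpha\log\frac{H(1)}{H(0)}
=\alpha\log\frac{1+\alpha}{1+\alpha-R}.
\label{eq:log}
\end{equation}

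\myparagraph{Rational bound.}
Since $\beta/p=\beta+\alpha g$, Cauchy--Schwarz along the recall axis gives
\begin{equation}
\frac49=\left(\int_0^1\sqrt\beta\dd\beta\right)^2
\le\int_0^1p\dd\beta\,\int_0^1\frac{\beta}{p}\dd\beta
=\big(1-\ldet\big)\left(\frac12+\alpha R\right).
\label{eq:rational}
\end{equation}
This rearranges to $\ldet\le1-\frac89\frac1{1+2\alpha R}$.

\myparagraph{Square-root bound.}
For $t\in(0,1)$, let $S_t=\{\beta\in(0,1):p(\beta)<t\}$ be the horizontal slice at precision $t$, and let $|S_t|$ be its Lebesgue measure.
We integrate the identities $1-p=\int_p^1\mathrm{d}t$ and $\alpha g=\int_p^1\beta t^{-2}\dd t$ over $\beta$, and exchange the integrals:
\begin{equation}
\ldet=\int_0^1|S_t|\dd t,
\qquad
\alpha R=\int_0^1\frac1{t^2}\int_{S_t}\beta\dd\beta\dd t
\;\ge\;\frac12\int_0^1\frac{|S_t|^2}{t^2}\dd t .
\label{eq:slices}
\end{equation}
The inequality holds because $\int_{S_t}\beta\dd\beta$ is the area of $\{(\beta,b):\beta\in S_t,\ 0<b<\beta\}$, which contains the half of $S_t\times S_t$ below the diagonal.
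Cauchy--Schwarz along the precision axis now gives
\begin{equation}
\big(\ldet\big)^2
\le\int_0^1t^2\dd t\,\int_0^1\frac{|S_t|^2}{t^2}\dd t
\le\frac13\cdot2\alpha R ,
\label{eq:sqrt}
\end{equation}
as claimed.
\qed
\end{proof}

\subsection{Comparison with the Variational Proof}
\label{sec:compare}

Both proofs start from \eqref{eq:gp} and \eqref{eq:R}.
Table~\ref{tab:compare} lists what each does from there.

\begin{table}[h]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{l@{\quad}p{0.47\linewidth}@{\quad}p{0.28\linewidth}}
Bound & Cho and Kr\"ahenb\"uhl~\cite{ecm} & This paper\\
\toprule
Logarithmic & Move mass between recall levels to identify a step function as the optimum, then evaluate it. & Integrate $(\log H)'$.\\
\midrule
Rational & Substitute $g=v^2$, add a multiplier, and solve the Euler--Lagrange equation. When the solution has full support, determine the multiplier and evaluate the objective. & Cauchy--Schwarz in $\beta$.\\
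\midrule
Square root & When the solution has partial support, determine the multiplier again and evaluate the objective piecewise. & Slice, then Cauchy--Schwarz in $t$.\\
\bottomrule
\end{tabular}
\end{table}

A variational proof also carries two obligations beyond its calculations.
The curve it finds must be a global optimum, and the formula from each case must remain a valid bound in the other case.
Neither question arises here, since \eqref{eq:log}--\eqref{eq:sqrt} hold for every curve and every value of $\alpha R$.
Nothing is lost by the shortcut: Appendix~\ref{app:equality} reads the optimal values of both variational problems off the equality cases.

\section{Conclusion}

In this paper, we reprove the AP - Pairwise Ranking Bound of Cho and Kr\"ahenb\"uhl at full strength and without variational calculus.
The detection error and the scaled ranking error are two measures of the region above the precision-recall curve.
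Slicing this region in both directions reduces the theorem to one logarithmic integral and two applications of Cauchy--Schwarz.

\begin{thebibliography}{8}

\bibitem{boyd}
Boyd, K., Santos Costa, V., Davis, J., Page, C.D.: Unachievable region in precision-recall space and its effect on empirical evaluation. In: ICML (2012). arXiv:1206.4667

\bibitem{ecm}
Cho, J.H., Kr\"ahenb\"uhl, P.: Long-tail detection with effective class-margins. In: ECCV (2022). arXiv:2301.09724

\bibitem{davis}
Davis, J., Goadrich, M.: The relationship between precision-recall and ROC curves. In: ICML (2006)

\bibitem{joachims}
Joachims, T.: Optimizing search engines using clickthrough data. In: KDD (2002)

\bibitem{liebloss}
Lieb, E.H., Loss, M.: Analysis, 2nd edn. American Mathematical Society (2001)

\bibitem{mcdermott}
McDermott, M.B.A., et al.: A closer look at AUROC and AUPRC under class imbalance. In: NeurIPS (2024). arXiv:2401.06091

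\bibitem{mihelich}
Mihelich, M., Castagnos, F., Dognin, C.: Interplay of ROC and precision-recall AUCs: Theoretical limits and practical implications in binary classification. In: ICML, PMLR 235, pp. 35639--35646 (2024)

\bibitem{steffensen}
Steffensen, J.F.: On certain inequalities between mean values, and their application to actuarial problems. Skandinavisk Aktuarietidskrift \textbf{1}, 82--97 (1918)

\end{thebibliography}

\appendix

\section{Equality Cases}
\label{app:equality}

This section is not needed for Theorem~\ref{thm:main}.
It checks that the extremal curves found in~\cite{ecm} make our inequalities tight.
Here $g$ is a measurable function that need not come from a detector, and $R=\int_0^1g$.

\myparagraph{Lower bound.}
Inequality \eqref{eq:log} uses only $0\le g\le1$.
For $g(\beta)=1_{[\beta>1-R]}$, we have $H(\beta)=\beta+\alpha g(\beta)$ wherever $g(\beta)>0$, so \eqref{eq:log} is an equality.

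\myparagraph{Upper bounds.}
Inequalities \eqref{eq:rational}--\eqref{eq:sqrt} use only that $g$ is non-negative and integrable.
For $k>0$, take $\alpha g(\beta)=\max(0,\sqrt{k\beta}-\beta)$, so that $p(\beta)=\min(1,\sqrt{\beta/k})$.
If $k\le1$, then $S_t=(0,kt^2)$, and \eqref{eq:slices} and \eqref{eq:sqrt} are equalities with $\alpha R=k^2/6$.
If $k\ge1$, then $\beta/p=kp$, and \eqref{eq:rational} is an equality with $\alpha R=\frac23\sqrt k-\frac12$.
These values cover all $\alpha R>0$.
The upper bound of Theorem~\ref{thm:main} is therefore the exact maximum of $\ldet$ over all $g\ge0$ with integral $R$.
The false positive rate of an actual detector is also non-decreasing and at most one, so detectors need not attain this maximum.

\end{document}
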